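# Sharp rates for a tolerant safe Hosmer-Lemeshow test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe Hosmer-Lemeshow test of Henzi, Puke, Dimitriadis and Ziegel competes with an oracle that knows the best isotonic recalibration of a probability forecast. Its log e-value per observation falls short of the oracle's by at most $O(\log n/\sqrt n)$. This article determines how closely any statistic can follow the oracle. For iid data, with no assumption on the calibration curve, the minimax mean absolute error is of order $(n\log n)^{-2/3}$.

We deduce the sample size needed to test approximate calibration, measured by the oracle's growth rate $D$. For forecasts bounded away from zero and one, fixed error probabilities and small $\delta\le\epsilon$, distinguishing $D\le\epsilon$ from $D\ge\epsilon+\delta$ takes of order $\epsilon/\delta^2+\delta^{-3/2}/\log(1/\delta)$ observations. For $\delta=\epsilon$, products of successive bets, averaged over data-independent orderings or splits as in the original test, need at least order $\epsilon^{-3/2}$ observations and are therefore suboptimal. Our optimal statistic is a theoretical construction with large constants.

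## 1 Introduction

Let $Z_i=(P_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(P,Y)\in(0,1)\times\{0,1\}$ with distribution $\mathbb Q$, where $P$ forecasts the probability that $Y=1$. The forecast is calibrated if $\mathbb E(Y\mid P)=P$. For a nondecreasing $\pi\colon[0,1]\to[0,1]$, put
$$
\ell_\pi(p,y)=y\log\frac{\pi(p)}{p}+(1-y)\log\frac{1-\pi(p)}{1-p},\qquad D(\mathbb Q)=\sup_\pi\mathbb E_{\mathbb Q}\,\ell_\pi .
$$
Write $\mathcal Q$ for the set of distributions under which $\log P$ and $\log(1-P)$ are square integrable. Henzi et al. (2022, Theorem 2.1) show that for $\mathbb Q\in\mathcal Q$ the supremum is attained at an almost surely unique $\pi^*$, and that $D(\mathbb Q)=0$ exactly when the forecast is calibrated. As a replacement for the Hosmer-Lemeshow test, they construct an e-variable $E_n$ with
$$
\frac1n\log E_n\ \ge\ \bar\ell_n-C\,\frac{\log n}{\sqrt n},\qquad \bar\ell_n=\frac1n\sum_{i=1}^n\ell_{\pi^*}(Z_i). \tag{1}
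$$

In this article, we ask how accurately the oracle value $\bar\ell_n$ can be recovered from the data by any method. The question bears on a familiar criticism of calibration tests: in large samples they reject forecasts whose defects are negligible (Nattino et al., 2020). Since $D(\mathbb Q)$ is the gain in logarithmic score that monotone recalibration can bring, a natural remedy is to test $D(\mathbb Q)\le\epsilon$. This requires control of the error in both directions.

The plug-in estimate of $D(\mathbb Q)$ is the miscalibration component of Dimitriadis et al. (2021). The squared error of isotonic regression is of order $n^{-2/3}$ (Zhang, 2002), and so is, up to logarithms, the optimal average regret in online isotonic regression with known design (Kotłowski et al., 2016). In the other direction, exact calibration can be tested against Lipschitz calibration curves at squared distance $n^{-4/5}$, and no closer (Lee et al., 2023). These results suggest an answer between $n^{-4/5}$ and $n^{-2/3}$.

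Among approaches to approximate calibration, the confidence bands of Dimitriadis et al. (2023) assume a monotone calibration curve. Rossellini et al. (2025) and Gopalan et al. (2025) control the gain from monotone recalibration without this assumption. The latter give a tolerant test for the largest gain over bounded proper losses, which needs order $\delta^{-2}$ observations, up to logarithms, to resolve a gap $\delta$. We know of no matching upper and lower bounds for $D(\mathbb Q)$.

We show that the optimal error is $(n\log n)^{-2/3}$. Replacing $n$ by $n\log n$ is a known phenomenon for sums of nonsmooth functions of single coordinates (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016), and it is closely tied to tolerant testing (Canonne et al., 2022; Kania et al., 2025). Our lower bound uses the moment matching method of this literature. The upper bound needs a different argument, because $D(\mathbb Q)$ is not such a sum. It is an integral of maxima of partial sums, and the locations of the maxima are unknown.

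Section 2 states the results. In Section 3 we construct the optimal statistic, and Section 4 contains the lower bounds.

## 2 Optimal rates

### 2.1 Preliminaries

An e-variable for a null hypothesis is a nonnegative statistic whose expectation is at most one under every null distribution. Rejecting when it reaches $1/\alpha$ gives a test of level $\alpha$. We write $\mathcal Q_\eta$ for the distributions with $P\in[\eta,1-\eta]$. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. The symbol $\tilde O$ hides powers of $\log n$.

It is convenient to break ties at random. Let $F_P$ be the distribution function of $P$, let $V$ be an independent uniform variable, and set $U=F_P(P-)+V\{F_P(P)-F_P(P-)\}$. Then $U$ is uniform and $P$ is a nondecreasing function of $U$. We only use the order of the $U_i$, which is the observable lexicographic order of the $(P_i,V_i)$. For a function $\rho$ of $U$, we define $\ell_\rho$ with $\rho(U)$ in place of $\pi(P)$.

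The following two facts are standard in substance; see Jordan et al. (2019) and van Erven et al. (2015), respectively.

**Lemma 2.1.** *Let $\mathbb Q\in\mathcal Q$, let $\rho\colon[0,1]\to[\eta,1-\eta]$ be nondecreasing, and put $X=\ell_{\pi^*}-\ell_\rho$. Then*
$$
\mathbb EX=\int_0^1\max_{t\in[0,1]}\mathbb E\big[(Y-\theta)(\mathbb 1\{U>t\}-\mathbb 1\{\rho(U)>\theta\})\big]\frac{d\theta}{\theta(1-\theta)}, \tag{2}
$$
$$
\mathbb EX^2\le\{2+\log(1/\eta)\}\,\mathbb EX. \tag{3}
$$

*Proof.* For nondecreasing $g\colon[0,1]\to[0,1]$,
$$
\ell_g-\ell_\rho=\int_0^1(Y-\theta)\big(\mathbb 1\{g(U)>\theta\}-\mathbb 1\{\rho(U)>\theta\}\big)\frac{d\theta}{\theta(1-\theta)} .
$$
The integrand has constant sign in $\theta$ and the left side is at most $\log(1/\eta)$, so we may exchange expectation and integral. Hence $\mathbb E(\ell_g-\ell_\rho)$ is at most the right side of (2). Equality holds when $g$ is the slope of the greatest convex minorant of $t\mapsto\mathbb E[Y\mathbb 1\{U\le t\}]$. This map is linear on each interval that corresponds to an atom of $P$, and so is its minorant. Thus $g(U)$ is a function of $P$ and equals $\pi^*(P)$ almost surely. This proves (2), and shows that $\pi^*$ is also optimal among nondecreasing functions of $U$.

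Comparing $\pi^*$ with $(1-t)\pi^*+t\rho$ gives $\mathbb E\log\{1+t(e^{-X}-1)\}\le0$. Divide by $t$ and let $t\downarrow0$ to obtain $\mathbb Ee^{-X}\le1$ by monotone convergence. Now (3) follows from $X\le\log(1/\eta)$ and $x^2\le(2+x_+)(e^{-x}-1+x)$. ∎

For $\mathbb Q\in\mathcal Q_\eta$ we may take $\rho(U)=P$. Then (2) is a formula for $D(\mathbb Q)$, and (3) gives
$$
\operatorname{Var}(\bar\ell_n)\le\{2+\log(1/\eta)\}\,D(\mathbb Q)/n. \tag{4}
$$

### 2.2 Following the oracle

**Theorem 2.2.** *There are constants $c,C>0$ such that for all sufficiently large $n$,*

*(i) there is a nonrandomized, permutation invariant statistic $T_n$ with*
$$
\sup_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}|T_n-\bar\ell_n|\le C(n\log n)^{-2/3};
$$

*(ii) for every statistic $T$, possibly randomized, there is a $\mathbb Q$ under which $P$ is uniform on $[1/4,3/4]$ and*
$$
\mathbb E_{\mathbb Q}|T-\bar\ell_n|\ge c(n\log n)^{-2/3}.
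$$

Part (i) holds in the same generality as (1). The calibration curve need not be smooth or monotone, and the forecasts may have atoms or accumulate at zero and one. Part (ii) shows that knowing the distribution of the forecasts does not improve the worst-case rate.

### 2.3 A safe test with tolerance

Fix $\eta\in(0,1/8]$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. In this subsection, constants may depend on these three numbers. Let
$$
\mathcal H_\epsilon=\{\mathbb Q\in\mathcal Q_\eta: D(\mathbb Q)\le\epsilon\}.
$$
We say that a test *resolves the gap $\delta$* if it has level $\alpha$ on $\mathcal H_\epsilon$ and power at least $1-\beta$ against every $\mathbb Q\in\mathcal Q_\eta$ with $D(\mathbb Q)\ge\epsilon+\delta$.

**Theorem 2.3.** *There are $c,C,\epsilon_0>0$ such that the following holds for $0<\delta\le\epsilon\le\epsilon_0$ and*
$$
n(\epsilon,\delta)=\frac{\epsilon}{\delta^2}+\frac{\delta^{-3/2}}{\log(1/\delta)} .
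$$

*(i) If $n\ge Cn(\epsilon,\delta)$, there is an e-variable $E$ for $\mathcal H_\epsilon$ such that the test $\{E\ge1/\alpha\}$ resolves the gap $\delta$.*

*(ii) If $n\le cn(\epsilon,\delta)$, no test resolves the gap $\delta$.*

*Proof of part (i).* Write $D=D(\mathbb Q)$. By Theorem 2.2(i) and (4),
$$
\mathbb E|T_n-D|\le e_n(D):=C\big\{\sqrt{D/n}+(n\log n)^{-2/3}\big\}.
$$
Hence $E=(T_n-\epsilon)_+/e_n(\epsilon)$ is an e-variable for $\mathcal H_\epsilon$. If $n/n(\epsilon,\delta)$ is large enough, then $e_n(2\epsilon)\le\min(\alpha,\beta)\delta/2$. For $D\ge\epsilon+\delta$, the event $E<1/\alpha$ then implies $D-T_n\ge(D-\epsilon)/2$. By Markov's inequality, its probability is at most $2e_n(D)/(D-\epsilon)\le2e_n(2\epsilon)/\delta\le\beta$. ∎

It is natural to ask whether the method of Henzi et al. (2022) could reach this rate with better bets. Call $E$ a *betting e-variable* for $\mathcal H_\epsilon$ if it is a finite convex combination of products
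$$
\prod_{i=1}^n E^{(i)}(Z_{\sigma(1)},\dots,Z_{\sigma(i)}), \tag{5}
$$
where $\sigma$ is a permutation, $E^{(i)}\ge0$, and $\int E^{(i)}(z_1,\dots,z_{i-1},z)\,\mathbb Q(dz)\le1$ for all $z_1,\dots,z_{i-1}$ and all $\mathbb Q\in\mathcal H_\epsilon$. The weights, permutations and functions may be drawn at random, independently of the data. For $\epsilon=0$, both the ideal and the feasible test of Henzi et al. have this form.

**Theorem 2.4.** *There are $c,\epsilon_0>0$ such that for $0<\epsilon\le\epsilon_0$ and $n\le c\epsilon^{-3/2}$, no test $\{E\ge1/\alpha\}$ based on a betting e-variable for $\mathcal H_\epsilon$ resolves the gap $\epsilon$.*

By Theorem 2.3, such tests lose at least a factor of order $\log(1/\epsilon)$ in sample size, even when they are averaged over all $n!$ orderings.

## 3 Construction of the optimal statistic

The logarithm of a split e-value misses the oracle by the excess risk of the fitted recalibration. By (2), this excess risk is an integral of maxima. We cut the integral into about $n^{1/4}$ blocks that use disjoint data. In each block we reduce the bias at the expense of a larger variance, which then averages out over the blocks.

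### 3.1 A single block

Consider *cells* $i=1,\dots,m$ with unknown intensities $\nu_i^+,\nu_i^-\ge0$. We assume that $v_i=\nu_i^++\nu_i^-\in[v,3v]$ for a known $v\ge200\log^2(m+2)$. A *sample of size $f>0$* consists of independent Poisson counts $N_i^\pm$ with means $f\nu_i^\pm$. By thinning, it can be divided into independent samples whose sizes sum to at most $f$. For *cuts* $t\in\{0,\dots,m\}$ and $\lambda\in\mathbb R$, let
$$
G_\lambda(t)=\sum_{i\le t}(\nu_i^+-\nu_i^--\lambda v_i),\qquad M(\lambda)=\max_tG_\lambda(t).
$$

**Proposition 3.1.** *Let $h\in\mathbb N$, $L\ge1$, $a\ge1$, $\Delta\in(0,1]$, and let $\omega\colon[0,\Delta]\to[0,3]$ be measurable. Put $\sigma=\sqrt{(m+h)v}\,\log^2(m+2)$. From a sample of size one, there is a randomized estimator $\hat\Phi$ of $\Phi=\int_0^\Delta\omega(\lambda)M(\lambda)\,d\lambda$ with*
$$
|\mathbb E\hat\Phi-\Phi|\le C\Big(\Delta\sqrt{\frac{hv}{L}}+\frac{m}{hL}+\frac{\Delta\sigma}{a^2}\Big),\qquad \operatorname{Var}(\hat\Phi)\le Ce^{CL}a^2\Delta^2\sigma^2 .
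$$

The proof occupies Sections 3.2–3.4. Fix $\lambda\in[0,1]$ for now and write $G=G_\lambda$. The plug-in estimate $\hat G$ replaces $\nu_i^\pm$ by $N_i^\pm/f$. It is unbiased, and the inequalities of Doob and Rosenthal give
$$
\Big\|\max_{s\le t\le s+k}\big|\hat G(t)-\hat G(s)-G(t)+G(s)\big|\Big\|_p\le C\sqrt{kv/f} \tag{6}
$$
for $p=2$, and also for $p=6$ if $fv\ge1/2$.

### 3.2 Signed weights and imaginary stakes

We will imitate measurements that are more accurate than (6) by attaching signed weights to ordinary statistics, as in quasi-probability sampling (Pashayan et al., 2015).

Let $X$ be a random variable whose law depends on $\nu$. We say that $X$ can be *simulated with size $f$ and cost $\gamma$* if there is a randomized statistic $(\tilde X,W)$ of a sample of size $f$ such that, for all admissible $\nu$ and all bounded measurable $\varphi$,
$$
\mathbb E[W\varphi(\tilde X)]=\mathbb E\varphi(X),\qquad \mathbb EW^2\le e^{\gamma}.
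$$
An ordinary statistic has cost zero.

Simulations can be composed adaptively. Given the output of one, we run the next on an independent sample and multiply the weights. By conditioning, this simulates the joint law, and both sizes and costs add. We may therefore analyze an algorithm as if the ideal variables $X$ were observed, provided that we keep track of the total size and cost.

A *window* is a set of cuts $\{s,\dots,s+k\}$. All simulations for a window will use only the cells $s+1,\dots,s+k$. For an accuracy $b>0$ and a size $f$, we put
$$
x=\frac{kv}{fb^2}.
$$
Fix a symmetric random variable $\zeta$ whose characteristic function $\chi$ is smooth and supported in $[-1,1]$. For example, $\chi$ can be the normalized convolution of an even bump function with itself.

**Lemma 3.2.** *For each cut $t$ in the window, $G(t)-G(s)+b\zeta$ can be simulated with size $f$ and cost $C(1+x)$.*

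*Proof.* Let $N^\pm$ be the total counts in the cells $s+1,\dots,t$, and put $g=\{G(t)-G(s)\}/b$. Consider the product of bets with imaginary stakes
$$
\hat e(y)=\Big(1+\frac{\mathrm iy(1-\lambda)}{fb}\Big)^{N^+}\Big(1-\frac{\mathrm iy(1+\lambda)}{fb}\Big)^{N^-},\qquad e_0(y)=e^{-\mathrm iyg}\hat e(y).
$$
The Poisson generating function gives $\mathbb Ee_0(y)=1$ and $\mathbb E[e_0(y)\overline{e_0(y')}]=e^{\varsigma yy'}$, where $0\le\varsigma\le12x$. As in kernel deconvolution (Stefanski and Carroll, 1990), define the real function
$$
\hat p(w)=\frac1{2\pi}\int e^{-\mathrm iyw}\chi(y)\hat e(y)\,dy .
$$
It integrates to one, and its expectation is the density of $g+\zeta$. By the Cauchy-Schwarz inequality and Plancherel's theorem,
$$
\Big(\int|\hat p|\Big)^2\le\pi\int\{1+(w-g)^2\}\hat p(w)^2\,dw=\frac12\int\big(|\chi e_0|^2+|(\chi e_0)'|^2\big).
$$
Since $\mathbb E|e_0'(y)|^2=(\varsigma+\varsigma^2y^2)e^{\varsigma y^2}$, the right side has expectation at most $C(1+\varsigma)^2e^\varsigma$. Draw $w$ from the density proportional to $|\hat p|$, and return $\tilde X=bw$ with weight $W=\operatorname{sign}\hat p(w)\int|\hat p|$. ∎

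### 3.3 Measuring a maximum

Let $S$ be a nonempty subset of the window and $\phi=\max_{t\in S}G(t)-G(s)$. The central step is that this maximum costs no more, up to a constant, than a single increment. We use the fact that the OR of $B$ bits can be approximated by a polynomial of degree $O(\sqrt B)$ (Nisan and Szegedy, 1994). The recursion is modelled on recursive quantum search (Høyer et al., 2003; Aaronson and Ambainis, 2005).

**Lemma 3.3.** *There is an absolute constant $C_1$ such that, for every $u\in\mathbb R$, a random bit with the following property can be simulated with size $f$ and cost $C_1x$. It equals one with probability at least $2/3$ if $\phi\ge u+b$, and zero with probability at least $2/3$ if $\phi\le u-b$.*

*Proof.* By (6), there is an $x_0>0$ such that for $x\le x_0$ it suffices to compare the plug-in estimate with $u$, at cost zero. This covers $k=0$. We argue by induction on $k$ and assume $x>x_0$.

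Fix an integer $B$ and an odd $r$ with two properties. First, the majority of $r$ independent bits, each correct with probability at least $2/3$, errs with probability at most $1/(20B)$. Second, $96r^2\le\sqrt B$. This is possible since the first property only needs $r=O(\log B)$. Below, $C_B$ denotes constants that depend on $B$ and $r$ but not on $C_1$.

Divide the window into at most $B$ groups of consecutive cuts, each spanning at most $k/B$ cells, and discard those that miss $S$. Let $s_i$ be the first cut of group $i$. Then $\phi=\max_i(d_i+\phi_i)$, where $d_i=G(s_i)-G(s)$ and $\phi_i$ is the maximum of $G(t)-G(s_i)$ over the cuts of $S$ in group $i$.

Apply Lemma 3.2 to each $d_i$, with size $f/(2B)$ and with a small multiple of $b$ as accuracy. At total cost $C_B(1+x)$, we obtain values $\hat d_i$ that are all within $b/2$ of the $d_i$ with probability at least $0.9$.

Given these values, apply the induction hypothesis $r$ times to $\phi_i$, with threshold $u-\hat d_i$, accuracy $b/2$ and size $f/(2r)$. Let $X_i$ be the majority of the resulting bits. It has a simulation $(\tilde X_i,W_i)$ of size $f/2$ and cost $\gamma=8r^2C_1x/B$. The groups use disjoint cells, so a single sample of size $f/2$ provides independent simulations for all $i$.

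Let $d=\lceil2\sqrt B\rceil$, let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and put
$$
A(j)=1-\frac{\mathsf T_d(1+(1-j)/B)^2}{\mathsf T_d(1+1/B)^2}.
$$
Since $\mathsf T_d(1+1/B)\ge1+d^2/B\ge5$, we have $A(0)=0$ and $A(j)\in[0.96,1]$ for $1\le j\le B$. Given the $\hat d_i$, our bit is Bernoulli with parameter $q=\mathbb EA(\sum_iX_i)$. If all $\hat d_i$ are accurate, then $\phi\ge u+b$ implies $q\ge0.95\cdot0.96$, and $\phi\le u-b$ implies $q\le0.05$. The bit is therefore correct with probability at least $0.8$.

To simulate it, expand $A(\sum_iX_i)=\sum_{|I|\le2d}a_I\prod_{i\in I}X_i$ and set
$$
\hat q=\sum_{|I|\le2d}a_I\prod_{i\in I}W_i\tilde X_i .
$$
By independence, $\mathbb E\hat q=q$ and $\mathbb E\hat q^2\le C_Be^{2d\gamma}$. Return a fair coin, with weight $2\hat q$ if it shows one and $2(1-\hat q)$ otherwise. As $2d\gamma\le48r^2C_1x/\sqrt B\le C_1x/2$, the total cost is at most $C_B(1+x)+C_1x/2$. For $C_1=2C_B(1+1/x_0)$, this is at most $C_1x$. ∎

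**Lemma 3.4.** *If $fv\ge1$, a random variable $X$ with $\|X-\phi\|_3\le Cb$ can be simulated with size $f$ and cost $Cx$.*

*Proof.* Put $\rho_j=(3/2)^jb$, and let $J\ge0$ be minimal with $\rho_J\ge bx$. Let $X_J$ be the plug-in estimate from a sample of size $f/2$. For $j=J,\dots,1$, apply Lemma 3.3 with threshold $X_j$ and accuracy $\rho_j/3$. Take a majority of $O(j)$ repetitions, of total size $f/(4j^2)$, so that the error probability is at most $4^{-j}$. Set $X_{j-1}=X_j+\rho_j/3$ if the answer is one, and $X_{j-1}=X_j-\rho_j/3$ otherwise. The total cost is at most $C\sum_jj^4(4/9)^jx\le Cx$.

Let $y_j=(|X_j-\phi|-\rho_j)_+$. If step $j$ makes no error, then $y_{j-1}\le y_j$, and in any case $y_{j-1}\le y_j+\rho_j$. By (6), $\|y_J\|_3\le\|X_J-\phi\|_6^2/\rho_J\le Cb$. Since $3/2<4^{1/3}$,
$$
\|X_0-\phi\|_3\le b+\|y_J\|_3+\sum_{j\ge1}4^{-j/3}\rho_j\le Cb. \qquad ∎
$$

### 3.4 Locating the maximum

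Applying Lemma 3.4 to all cuts at once would cost too much. We instead halve the window repeatedly, using convexity in $\lambda$ to show that little is lost for most $\lambda$.

*Proof of Proposition 3.1.* Let $K\ge0$ be minimal with $6\cdot2^Kh\ge m+1$. For $0\le k\le K$, put
$$
b_k=(k+1)^2\sqrt{2^khv/L},\qquad f_k=\frac1{60(k+1)^2}.
$$
Then $f_kv\ge1$, $\sum_{j\le k}b_j\le Cb_k$ and $b_K\le C\sigma$.

Start from the window $I_K=\{0,\dots,m\}$. At stage $k=K,\dots,1$, divide $I_k$ into at most six groups of $2^kh$ consecutive cuts, the last of which may be shorter. Measure the maximum of $G_\lambda$ on each group, relative to the first cut of $I_k$, by Lemma 3.4 with accuracy $b_k$ and size $f_k$. Let $I_{k-1}$ consist of the group with the largest measurement and its neighbours. It has at most $6\cdot2^{k-1}h$ cuts.

Finally, let $s_0$ be the first cut of $I_0$. Measure $\max_{I_0}G_\lambda-G_\lambda(s_0)$ with accuracy $b_0$ and size $f_0$, and add the plug-in estimate of $G_\lambda(s_0)$ from a fresh sample of size $1/3$. Call the result $O_\lambda$. Stage $k$ costs at most $CL/(k+1)^2$, so $O_\lambda$ can be simulated with size $2/3$ and cost $CL$.

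Let $e_k$ be twice the largest absolute measurement error at stage $k$. Its third moment given the earlier stages is at most $Cb_k^3$, and $\max_{I_k}G_\lambda-\max_{I_{k-1}}G_\lambda\le e_k$. With $R_\lambda=M(\lambda)-\max_{I_0}G_\lambda$, it follows that
$$
|\mathbb EO_\lambda-M(\lambda)|\le\mathbb ER_\lambda+Cb_0,\qquad \|O_\lambda-M(\lambda)\|_3\le C\sigma. \tag{7}
$$

Let $t^*$ be the smallest maximizer of $G_\lambda$, and define
$$
\Gamma_k(\lambda)=M(\lambda)-\max\{G_\lambda(t):|t-t^*|>2^kh\},
$$
with $\max\emptyset=-\infty$. If $t^*\in I_0$, then $R_\lambda=0$. If $t^*$ is discarded at stage $k$, a full group separates it from the selected one. In that case $e_k\ge\Gamma_k(\lambda)$ and $R_\lambda\le\sum_{j=1}^ke_j$. Markov's inequality therefore gives
$$
\mathbb ER_\lambda\le C\sum_{k=1}^Kb_k\min\{1,b_k^2/\Gamma_k(\lambda)^2\}. \tag{8}
$$

The function $M$ is convex on $\mathbb R$ with slopes in $[-3mv,0]$. Hence, for $y>0$,
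$$
\int_{\mathbb R}\{M(\lambda+y)+M(\lambda-y)-2M(\lambda)\}\,d\lambda\le3mvy^2 .
$$
Suppose that $\Gamma_k(\lambda)\le g$, and let $t$ attain the maximum in its definition. The affine functions $G_\cdot(t)$ and $G_\cdot(t^*)$ lie below $M$, and their slopes differ by at least $w_k=2^khv$. So the integrand is at least $yw_k-g$. Choosing $y=2g/w_k$ shows that $\{\lambda:\Gamma_k(\lambda)\le g\}$ has Lebesgue measure at most $12mvg/w_k^2$. Thus the minimum in (8) has integral at most $24mvb_k/w_k^2$, and
$$
\int_0^\Delta\mathbb ER_\lambda\,d\lambda\le C\sum_k\frac{mvb_k^2}{w_k^2}=\frac{Cm}{hL}\sum_k\frac{(k+1)^4}{2^k}\le\frac{Cm}{hL}. \tag{9}
$$

Let $\hat M$ be the plug-in estimate of $M$ from the remaining third of the sample, so that $\|\hat M(\lambda)-M(\lambda)\|_3\le C\sigma$. Draw $\lambda_0$ uniformly from $[0,\Delta]$, let $(\tilde O,W)$ simulate $O_{\lambda_0}$, and write $[\cdot]$ for truncation to $[-a\sigma,a\sigma]$. Define
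$$
\hat\Phi=\int_0^\Delta\omega\hat M\,d\lambda+\Delta\,\omega(\lambda_0)\,W\,[\tilde O-\hat M(\lambda_0)].
$$
The variance bound follows from $\mathbb EW^2\le e^{CL}$. By the definition of a simulation,
$$
\mathbb E\hat\Phi=\int_0^\Delta\omega(\lambda)\,\mathbb E\big\{\hat M(\lambda)+[O_\lambda-\hat M(\lambda)]\big\}\,d\lambda .
$$
Since $|y-[y]|\le|y|^3/(a\sigma)^2$, removing the truncation changes this by at most $C\Delta\sigma/a^2$. Now (7) and (9) give the bias bound. ∎

### 3.5 Combining the blocks

*Proof of Theorem 2.2(i).* Split the sample into two halves. It suffices to approximate $\sum_{i\in\mathcal A}\ell_{\pi^*}(Z_i)$ for one half $\mathcal A$ with mean absolute error $Cn^{1/3}(\log n)^{-2/3}$. We then exchange the halves, add the two results and divide by $n$. Averaging over the auxiliary randomness and over permutations does not increase the error, by Jensen's inequality.

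*The pilot estimate.* Take $N=\lfloor n/8\rfloor$ pilot observations from the other half. For $y\in\{0,1\}$, define the measure $\mu_y(I)=N\,\mathbb Q(U\in I,Y=y)$, and let
$$
g_\theta=(1-\theta)\mu_1-\theta\mu_0,\qquad \tau_\theta=(1-\theta)\mu_1+\theta\mu_0 .
$$
Hats denote the versions computed from the pilot counts. Apply Bernstein's inequality and a union bound over grids that divide each $\mu_y$ into pieces of mass at most one. With probability at least $1-n^{-2}$, we get for all $\theta$ and all intervals $I$
$$
|\hat g_\theta(I)-g_\theta(I)|+|\hat\tau_\theta(I)-\tau_\theta(I)|\le C\big\{\sqrt{\tau_\theta(I)\log n}+\log n\big\}. \tag{10}
$$
Until the last paragraph of the proof, we condition on a pilot sample that satisfies (10).

Put $\Delta=n^{-1/4}$ and $J=\lceil\Delta^{-1}\log n\rceil$. For $|j|\le J$, let $\theta_j=1/(1+e^{-j\Delta})$ and $s_j=\theta_j(1-\theta_j)$, and abbreviate $g_{\theta_j},\tau_{\theta_j}$ to $g_j,\tau_j$. Let $t_j$ be the smallest maximizer of $t\mapsto\hat g_j((t,1])$. Since $\hat g_{j+1}\le\hat g_j$, we have $t_j\le t_{j+1}$.

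Define $\hat\pi=\theta_j$ on the block $V_j=(t_j,t_{j+1}]$ for $-J\le j<J$. Set $\hat\pi=\theta_{-J}$ to the left of these blocks and $\hat\pi=\theta_J$ to their right. We will estimate the excess risk $\mathcal E=\mathbb E(\ell_{\pi^*}-\ell_{\hat\pi})$. By (2),
$$
N\mathcal E=\int_0^1\Big\{\max_tg_\theta((t,1])-g_\theta(\{\hat\pi>\theta\})\Big\}\frac{d\theta}{\theta(1-\theta)}. \tag{11}
$$

*Separation of the blocks.* For $\theta<\theta_{-J}\le1/n$, the term in braces is at most $N\theta$. This range contributes $O(1)$, and so does the range $\theta\ge\theta_J$.

For $\theta\in(\theta_j,\theta_{j+1})$, we have $\{\hat\pi>\theta\}=(t_{j+1},1]$. With $z=\operatorname{logit}\theta-j\Delta$, a direct calculation gives
$$
\frac{d\theta}{\theta(1-\theta)}=dz,\qquad g_\theta=\frac{g_j-\lambda\tau_j}{1+\lambda(2\theta_j-1)},\qquad\lambda=\tanh(z/2). \tag{12}
$$
These identities also hold for negative $z$. If $I=(t,t_j]$ with $t<t_j$, then $\hat g_j(I)\le0$. By (10) and (12), after maximizing over the value of $\tau_j(I)$, we get $g_\theta(I)\le C\log(n)/z$. The same argument at $\theta_{j+1}$ gives $-g_\theta((t_{j+1},t])\le C\log(n)/(\Delta-z)$ for $t>t_{j+1}$. Both quantities are also at most $N$. Restricting the maximum in (11) to $t\in[t_j,t_{j+1}]$ therefore changes the integral by at most $C\log^2n$ per block, and by $\tilde O(n^{1/4})$ in total.

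This also gives a crude bound on $\mathcal E$. For $I=(t,t_{j+1}]\subset V_j$ we have $\hat g_{j+1}(I)\le0$, so $g_\theta(I)\le C\sqrt{n\log n}+\Delta N(t_{j+1}-t_j)$. Integrating and summing over $j$ yields
$$
N\mathcal E=\tilde O(n^{1/2}). \tag{13}
$$

*Reduction to Section 3.1.* Put $v=\log^3n$. Starting from its right end, cut $V_j$ at pilot points into $m_j$ cells of $\hat\tau_j$-mass in $[2v,2v+1]$ and a remainder of mass less than $2v$. By (10), for large $n$ each cell has $\tau_j$-mass in $[v,3v]$, and the remainder has mass at most $3v$. Restricting $t$ further to the cell boundaries thus changes each maximum by at most $Cv$.

Give a cell $I$ the intensities $\nu^+=(1-\theta_j)\mu_1(I)$ and $\nu^-=\theta_j\mu_0(I)$. By (12),
$$
N\mathcal E=\sum_j\Phi_j+\tilde O(n^{1/4}), \tag{14}
$$
where $\Phi_j$ is the functional of Proposition 3.1 for block $j$ with
$$
\omega(\lambda)=\frac{2\cdot\mathbb 1\{\lambda\le\tanh(\Delta/2)\}}{(1-\lambda^2)\{1+\lambda(2\theta_j-1)\}} .
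$$
Blocks with $m_j=0$ are omitted.

Now take a Poisson$(N)$ number of further observations, and keep one that falls in $V_j$ with probability $|Y-\theta_j|$. This is local case-control sampling (Fithian and Hastie, 2014). It yields independent samples of size one for all blocks. Apply Proposition 3.1 in block $j$ with
$$
L=c\log n,\qquad a=n^{1/30},\qquad h_j=\lceil s_jH/v\rceil,\qquad H=n^{2/3}L^{-1/3},
$$
where $c$ is so small that the factor $e^{CL}$ in the variance bound is at most $n^{1/15}$.

*Summing the errors.* Let $n_j$ be the number of pilot points in $V_j$. Since $\hat g_j(V_j)\ge0\ge\hat g_{j+1}(V_j)$, their proportion of ones lies in $[\theta_j,\theta_{j+1}]$. Hence $\hat\tau_j(V_j)\le3s_jn_j$ and $m_jv\le2s_jn_j$. Using also $\sqrt{s_j}\le e^{-|j|\Delta/2}$, we find
$$
\sum_j\Big(\Delta\sqrt{\frac{h_jv}L}+\frac{m_j}{h_jL}\Big)\le C\sqrt{\frac HL}+\frac{2n}{HL}+\tilde O(1)\le Cn^{1/3}L^{-2/3}.
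$$
Moreover, $\sum_j\sigma_j^2=\tilde O(n)$. By the Cauchy-Schwarz inequality, the remaining bias terms sum to $\tilde O(n^{3/8-1/15})$. By independence, $\sum_j\hat\Phi_j$ has standard deviation $\tilde O(n^{1/4+1/15})$. Both exponents are below $1/3$.

Let $\hat{\mathcal E}$ be $N^{-1}\sum_j\hat\Phi_j$ truncated to $[0,1]$. If the Poisson number exceeds the $3N$ observations reserved for it, which has probability at most $e^{-N}$, set $\hat{\mathcal E}=0$ instead. By (13) and (14), $n\,\mathbb E|\hat{\mathcal E}-\mathcal E|\le Cn^{1/3}(\log n)^{-2/3}$. Our approximation for the half $\mathcal A$ is
$$
\sum_{i\in\mathcal A}\ell_{\hat\pi}(Z_i)+|\mathcal A|\,\hat{\mathcal E}.
$$
The sum $\sum_{i\in\mathcal A}(\ell_{\pi^*}-\ell_{\hat\pi})(Z_i)$ has mean $|\mathcal A|\mathcal E$ and, by (3) and (13), standard deviation $\tilde O(n^{1/4})$. This proves the required bound when (10) holds.

For any other pilot sample, (3) bounds the conditional mean absolute error by $Cn\log n$. Such samples have probability at most $n^{-2}$, so their contribution is negligible. ∎

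## 4 Lower bounds

### 4.1 A family of calibration curves

Divide $[3/8,5/8]$ into $K$ intervals $B_1,\dots,B_K$ of equal length. Let $\psi_k$ equal $-1$ on the left half of $B_k$, $+1$ on its right half, and zero elsewhere. For $\xi\in[-K/8,K/8]^K$, let $\mathbb Q_\xi$ be the distribution under which $P$ is uniform on $[1/4,3/4]$ and
$$
\mathbb E(Y\mid P)=P+\frac1K\sum_k\xi_k\psi_k(P)\in[1/4,3/4].
$$
Its density with respect to the calibrated distribution $\mathbb Q_0$ is $1+\sum_k\xi_k\varphi_k$, where
$$
\varphi_k(p,y)=\frac{\psi_k(p)(y-p)}{Kp(1-p)} .
$$
The $\varphi_k$ have disjoint supports and satisfy $|\varphi_k|\le3/K$. Given $P$, they have mean zero and variance at most $5/K^2$ under $\mathbb Q_0$.

**Lemma 4.1.** *There are absolute constants $c_2,C_2>0$ such that*
$$
c_2K^{-3}\,\#\{k:|\xi_k|\ge1\}\le D(\mathbb Q_\xi)\le C_2K^{-3}\sum_k\big(|\xi_k|+|\xi_k|^{3/2}\big).
$$

*Proof.* The function $F(t)=K^{-1}\sum_k\xi_k\int_0^t\psi_k$ is a tent of absolute height $|\xi_k|/(8K^2)$ on $B_k$ and vanishes outside these intervals. By (2),
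$$
D(\mathbb Q_\xi)=\int_{1/4}^{3/4}\frac{m(\theta)\,d\theta}{\theta(1-\theta)},\qquad m(\theta)=\max_{t\in[1/4,3/4]}\{2F(\theta)-2F(t)-(t-\theta)^2\}.
$$
The upper bound follows by integrating
$$
m(\theta)\le2|F(\theta)|+\sum_k\big\{|\xi_k|/(4K^2)-\operatorname{dist}(\theta,B_k)^2\big\}_+ .
$$
For the lower bound, let $|\xi_k|\ge1$, and let $\theta\in B_k$ be at distance at least $1/(32K)$ from the endpoints and the midpoint of $B_k$. Such $\theta$ form a set of length $1/(8K)$. Taking $t=\theta\pm1/(32K)$ in the direction in which $F$ decreases gives $m(\theta)\ge1/(32K^2)$. ∎

### 4.2 Arbitrary tests

The exponent $3/2$ in Lemma 4.1 is smaller than two. Rare large perturbations can therefore reproduce the moments of frequent small ones while adding little to $D$.

**Lemma 4.2.** *For $\gamma\in(0,1/4]$ and $d\in\mathbb N$, there are probability measures $\Pi_0,\Pi_1$ on $[-d/\gamma,d/\gamma]$ with the same first $2d$ moments such that*
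$$
\int(|\xi|+|\xi|^{3/2})\,d\Pi_0\le C\sqrt\gamma,\qquad\Pi_1(|\xi|\ge1)=1 .
$$

*Proof.* Consider the polynomial
$$
\Omega(x)=x(x^2-\gamma^2)(x^2-1/4)\prod_{j=1}^d(1-x^2/j^2).
$$
For each of its roots $x$, place the signed mass $1/\Omega'(x)$ at $x/\gamma$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $2d+3$. Let $\Pi_0$ and $\Pi_1$ be its positive and negative parts, divided by their common total mass.

The mass at zero is $4/\gamma^2$. This proves the claim for $\Pi_1$ and bounds the normalizing constant from below. The roots $\pm\gamma$ carry negative mass. For the other roots, $|\Omega'(\pm1/2)|\ge1/20$ by Wallis' product, and
$$
|\Omega'(\pm j)|=(j^2-\gamma^2)(j^2-1/4)\frac{(d+j)!\,(d-j)!}{d!^2}\ge j^4/2 .
$$
The integral is therefore at most $C\gamma^2\gamma^{-3/2}(1+\sum_jj^{-5/2})\le C\sqrt\gamma$. ∎

**Proposition 4.3.** *For every $A>1$ there is a $c_A>0$ with the following property. Let $\delta\to0$ and $n\le c_A\delta^{-3/2}/\log(1/\delta)$. For every test of $D\le\delta$ against $D\ge A\delta$ among the distributions $\mathbb Q_\xi$, the two worst-case error probabilities sum to at least $1-o(1)$.*

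*Proof.* Put $K=\lfloor\{c_2/(A\delta)\}^{1/2}\rfloor$ and $d=\lceil2\log K\rceil$. Draw $\xi_1,\dots,\xi_K$ independently, either all from $\Pi_0$ or all from $\Pi_1$. Under $\Pi_1$, Lemma 4.1 gives $D\ge A\delta$. Under $\Pi_0$, it bounds $K^2D$ by an average of $K$ independent variables with mean at most $C\sqrt\gamma$ and range $O((d/\gamma)^{3/2})$. Fix $\gamma$ small enough in terms of $A$. Chebyshev's inequality then gives $D\le\delta$ with probability tending to one.

It remains to show that the two mixtures are close in total variation. Given $P_1,\dots,P_n$, the outcomes in different intervals are independent under both. Let $n_k$ be the number of forecasts in $B_k$. The likelihood ratio of their outcomes with respect to $\mathbb Q_0$ is $\prod_i\{1+\xi_k\varphi_k(Z_i)\}$. When this product is expanded, its terms are orthogonal under $\mathbb Q_0$, and those of degree at most $2d$ have the same average under $\Pi_0$ and $\Pi_1$. The difference of the two averaged likelihood ratios thus has second moment at most
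$$
4\sum_{r>2d}\mathbb E\binom{n_k}{r}\Big(\frac{5d^2}{\gamma^2K^2}\Big)^r\le4\sum_{r>2d}\Big(\frac{7nd}{\gamma^2K^3}\Big)^r,
$$
where we used $\mathbb E\binom{n_k}r\le\{en/(Kr)\}^r$. For small $c_A$, the last ratio is at most $1/e$, and the bound is at most $3K^{-4}$. By the Cauchy-Schwarz inequality and summation over $k$, the total variation distance is at most $1/K$. ∎

*Proof of Theorem 2.2(ii).* Put $\delta=c(n\log n)^{-2/3}$, with $c$ so small that Proposition 4.3 applies with $A=3$. Suppose that $\mathbb E|T-\bar\ell_n|\le\delta/10$ under every $\mathbb Q_\xi$. Then $|T-\bar\ell_n|<\delta/2$ with probability at least $4/5$. By (4), $|\bar\ell_n-D|\le\max(\delta,D)/6$ with probability at least $1-C/(n\delta)$. Both error probabilities of the test $\{T>2\delta\}$ are therefore at most $1/5+o(1)$, a contradiction for large $n$. ∎

*Proof of Theorem 2.3(ii).* It suffices to show that each term of $n(\epsilon,\delta)$ is necessary.

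For the first term, let $P=1/2$ and $\mathbb EY=1/2+r$ with $r\ge0$. Then $D$ is a Bernoulli Kullback-Leibler divergence $k(r)$, with $k(r)\le4r^2$ and $k'(r)\ge4r$. The solutions of $k(r)=\epsilon$ and $k(r)=\epsilon+\delta$ thus differ by at most $\delta/(2\sqrt\epsilon)$. By Pinsker's inequality, distinguishing them requires $n\ge c\epsilon/\delta^2$.

For the second term, let $\mathbb Q'$ have $P=7/8$ and $\mathbb EY=q\ge7/8$, where $q$ is chosen so that $D(\mathbb Q')=2(\epsilon-\delta)$. The maximizer for $\mathbb Q_\xi$ is at most $3/4$, so it can be extended monotonically by the value $q$. Hence
$$
D\big(\tfrac12\mathbb Q_\xi+\tfrac12\mathbb Q'\big)=\tfrac12D(\mathbb Q_\xi)+\epsilon-\delta .
$$
A sample from this mixture can be generated from a sample from $\mathbb Q_\xi$. A test that resolves the gap $\delta$ therefore distinguishes $D(\mathbb Q_\xi)\le2\delta$ from $D(\mathbb Q_\xi)\ge4\delta$, and Proposition 4.3 applies. ∎

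### 4.3 Betting tests

A product (5) remains valid for dependent observations whose conditional distributions lie in the null hypothesis; see Ramdas et al. (2022) for this principle. To handle all orderings at once, we construct one joint law under which each observation, given all the others, has a distribution in $\mathcal H_\epsilon$.

*Proof of Theorem 2.4.* Put $K=\lfloor\{c_2/(2\epsilon)\}^{1/2}\rfloor$ and draw $\xi$ uniformly from $\{-1,1\}^K$. Then $D(\mathbb Q_\xi)\ge2\epsilon$ by Lemma 4.1. With $\|\cdot\|$ the Euclidean norm on $\mathbb R^K$, let
$$
a_k(z)=\operatorname{artanh}\varphi_k(z),\qquad w(z)=(1-\|\varphi(z)\|^2)^{1/2},\qquad S=\sum_{i=1}^na(Z_i).
$$
The mixture $\bar{\mathbb Q}$ of the laws $\mathbb Q_\xi^n$ has density $e^{\Lambda(S)}\prod_iw(Z_i)$ with respect to $\mathbb Q_0^n$, where
$$
\Lambda(s)=\sum_k\log\cosh s_k=\max_{u\in[-1,1]^K}\{\langle u,s\rangle-\Lambda^*(u)\}.
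$$
The convex conjugate $\Lambda^*$ is 1-strongly convex, and the maximizer is $u_k=\tanh s_k$.

For a small constant $\kappa>0$, define $\tilde\Lambda$ by adding the constraint $\|u\|^2\le\kappa K$ to this maximum. Then $\tilde\Lambda\le\Lambda$, with equality if $\|s\|^2\le\kappa K$. The gradient of $\tilde\Lambda$ is 1-Lipschitz and lies in the constraint set. Let $\tilde{\mathbb Q}$ have density proportional to $e^{\tilde\Lambda(S)}\prod_iw(Z_i)$. The integral of this function is at most one.

Under $\tilde{\mathbb Q}$, the conditional law $\mathbb Q''$ of $Z_i$ given the other observations has $\mathbb Q_0$-density proportional to
$$
w(z)\exp\{\tilde\Lambda(s+a(z))-\tilde\Lambda(s)\}=1+\langle u,\varphi(z)\rangle+O(K^{-2}),
$$
where $s=\sum_{j\ne i}a(Z_j)$ and $u=\nabla\tilde\Lambda(s)$. The remainder is uniform, since $\varphi(z)$ has at most one nonzero coordinate, of size at most $3/K$. As $\varphi$ is centred under $\mathbb Q_0$, normalization only affects the remainder.

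Because $\mathbb E_{\mathbb Q_0}e^{\ell_\pi}=1$ for all $\pi$, the Donsker-Varadhan inequality gives
$$
D(\mathbb Q'')\le\mathrm{KL}(\mathbb Q''\,\|\,\mathbb Q_0)\le\chi^2(\mathbb Q''\,\|\,\mathbb Q_0)\le C(\|u\|^2K^{-3}+K^{-4})\le\epsilon,
$$
provided that $\kappa$ and $\epsilon$ are small enough. Thus $\mathbb Q''\in\mathcal H_\epsilon$.

Integrating out the factors of (5) from last to first shows that $\mathbb E_{\tilde{\mathbb Q}}E\le1$ for every betting e-variable $E$. Consequently,
$$
\mathbb E_{\bar{\mathbb Q}}\big[E\,\mathbb 1\{\|S\|^2\le\kappa K\}\big]\le1 .
$$
Under each $\mathbb Q_\xi$ we have $\|a\|\le C/K$ and $|\mathbb Ea_k|\le CK^{-3}$. With $y=n/K^3$, this gives $\mathbb E\|S\|^2\le CK(y+y^2)$. By Markov's inequality,
$$
\bar{\mathbb Q}(E\ge1/\alpha)\le\alpha+C(y+y^2)/\kappa .
$$
If $n\le c\epsilon^{-3/2}$ with $c$ small, the right side is below $1-\beta$. The power against some $\mathbb Q_\xi$ is then below $1-\beta$ as well. ∎

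## 5 Discussion

This article determines, up to constants, how accurately the oracle in the guarantee of Henzi et al. (2022) can be followed, and how many observations a tolerant version of their test needs. The exponent $2/3$ of isotonic regression cannot be improved, but $n$ can be replaced by $n\log n$. For tolerant testing, this gain is out of reach for averages of products of successive bets.

The results concern rates. The constants in Lemma 3.3 are far too large for the statistic to be recommended in practice, and we have not studied it numerically. Theorem 2.3 covers gaps $\delta\le\epsilon$, and Proposition 4.3 shows that the order $\epsilon^{-3/2}/\log(1/\epsilon)$ is still needed when the gap is any fixed multiple of $\epsilon$. The transition to exact calibration as $\epsilon/\delta\to0$ is left open. Finally, Theorem 2.4 concerns orderings chosen independently of the data. It does not cover the splits based on the forecast values that Henzi et al. suggest in their discussion.
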